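# A Short Proof of Stability Equivalence for Linear Complementarity Systems and Their Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-stepping scheme turns a Linear Complementarity System (LCS) into a Discrete-Time Linear Complementarity System (DLCS). Raghunathan and Linderoth state that, for small time steps $h$, one system has a common or extended quadratic Lyapunov function exactly when the other does. We derive the equivalence from a single estimate: the margin by which such a function decreases in one step equals $h$ times its continuous-time margin, up to $O(h^2)$. The proof reads the scheme backward, where it is explicit, and integrates along a line segment. It uses no trajectory of the LCS and no discretization error theorem. The passage from LCS to DLCS is obtained in full. The converse, taken literally, is false, as a planar example shows. We prove it whenever the discrete margin exceeds a constant times $h^2$ at a single small step size, and this order is optimal.

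## 1 Introduction

A Discrete-Time Linear Complementarity System (DLCS) advances a state $x_k\in\mathbb R^{n_x}$ by solving a complementarity problem for $\lambda_{k+1}\in\mathbb R^{n_c}$:

$$
x_{k+1}=Ax_k+C\lambda_{k+1},\qquad 0\le\lambda_{k+1}\perp Dx_k+F\lambda_{k+1}\ge0. \tag{1}
$$

Such systems arise in the simulation of a Linear Complementarity System (LCS),

$$
\dot x=\widetilde Ax+\widetilde C\lambda,\qquad 0\le\lambda\perp\widetilde Dx+\widetilde F\lambda\ge0. \tag{2}
$$

For a step $h>0$ and a parameter $\theta\in[0,1]$, the scheme of Pang and Stewart [8] is

$$
x_{k+1}=x_k+h\big(\widetilde A((1-\theta)x_k+\theta x_{k+1})+\widetilde C\lambda_{k+1}\big), \tag{3a}
$$

$$
0\le\lambda_{k+1}\perp\widetilde Dx_{k+1}+\widetilde F\lambda_{k+1}\ge0. \tag{3b}
$$

Solving (3a) for $x_{k+1}$ gives a system of the form (1), with

$$
A=I+h(I-\theta h\widetilde A)^{-1}\widetilde A,\quad C=h(I-\theta h\widetilde A)^{-1}\widetilde C,\quad D=\widetilde DA,\quad F=\widetilde F+\widetilde DC. \tag{4}
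$$

Stability of either system can be certified by a quadratic form in $x$, called a *Common Quadratic Lyapunov Function* (CQLF). A quadratic form in $(x,\lambda)$, called an *Extended Quadratic Lyapunov Function* (EQLF), is more general. Çamlibel, Pang and Shen [3] introduced the EQLF for the LCS. Discrete-time versions are due to Aydinoglu, Fazlyab, Morari and Posa [1] and to Raghunathan and Linderoth [9].

The result considered here is [9, Theorems 3 and 4]. It says that if $\widetilde F$ is a P-matrix and $h$ is sufficiently small, then (2) has a CQLF (EQLF) if and only if (3) has one. The argument in [9, §6] passes through eight lemmas, which relate the cones and block matrices of the two systems. It imports a trajectory expansion of Shen and Pang and an error bound of Chen and Wang. All comparisons below are with the preprint of [9]; we have not examined the proofs in the journal version.

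Several ideas that we use have precedents. Kloeden and Lorenz [7] carried Lipschitz Lyapunov functions from a differential equation to its one-step discretizations. Grüne [6] showed, for attractors, that going back requires a rate uniform in the step size. The local Lipschitz continuity of an EQLF is used in [2, 3]. Checking the decrease of a piecewise smooth function only inside its pieces is studied in [5].

This note does three things.

First, §3 records the standard argument that a CQLF or EQLF certifies stability of a DLCS. This covers [9, Theorems 1 and 2] under their original hypotheses.

Second, §4 exhibits an LCS with no EQLF whose discretization has a CQLF for every $h$ and every $\theta$. The "if" part of the equivalence therefore needs a qualification.

Third, §5 proves the equivalence, for the CQLF and the EQLF together, from two short lemmas. The "only if" part is that of [9]. For the "if" part, reversing the estimates of [9] would call for a discrete margin of order $h$. We need only a margin of order $h^2$, and the example rules out any smaller order.

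*Notation.* Norms are Euclidean for vectors and spectral for matrices. The pair $(x,\lambda)$ is a stacked column vector. For a symmetric matrix $P$ we write $P[w]=w^TPw$. For a closed cone $\mathcal K$, the relation $P\succ_{\mathcal K}0$ means that $P[w]>0$ for all nonzero $w\in\mathcal K$. The one-sided derivative of $V$ at $x$ in the direction $d$ is $V'(x;d)$.

## 2 Background

### 2.1 Linear Complementarity Problem (LCP)

Let $\mathrm{SOL}(q,M)=\{\lambda\mid 0\le\lambda\perp M\lambda+q\ge0\}$. We call $M$ a Q-matrix if this set is never empty, an R$_0$-matrix if $\mathrm{SOL}(0,M)=\{0\}$, and a P-matrix if its principal minors are positive. The proofs import only the following textbook fact.

**Lemma 1** ([4]). *If $M$ is a P-matrix, then $\mathrm{SOL}(q,M)$ is a single point for every $q$, and this point is a globally Lipschitz function of $q$. In particular, $M$ is a Q-matrix and an R$_0$-matrix.*

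Let $\widetilde F$ be a P-matrix. Write $\lambda(x)$ for the point of $\mathrm{SOL}(\widetilde Dx,\widetilde F)$, and put

$$
z(x)=(x,\lambda(x)),\qquad f(x)=\widetilde Ax+\widetilde C\lambda(x).
$$

These maps are Lipschitz and positively homogeneous, and (2) reads $\dot x=f(x)$.

For an index set $\alpha$, the equations $[\widetilde Dx+\widetilde F\lambda]_i=0$ for $i\in\alpha$ and $[\lambda]_i=0$ for $i\notin\alpha$ determine $\lambda$ as a linear function of $x$. This function equals $\lambda(x)$ on the polyhedral cone where it satisfies $\lambda\ge0$ and $\widetilde Dx+\widetilde F\lambda\ge0$. These finitely many cones cover $\mathbb R^{n_x}$. We call those with nonempty interior *modes*. The union of the modes is closed and dense, so the modes alone cover $\mathbb R^{n_x}$. Every line segment therefore splits into finitely many subsegments, each contained in a mode.

### 2.2 Lyapunov Functions for the LCS

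Throughout, $P$ is a symmetric matrix of order $n_x+n_c$. The function $V_P(x)=P[z(x)]$ is continuous, and it is a quadratic form on each mode. Define

$$
\dot V_P(x)=V_P'(x;f(x))=2z(x)^TP\,z'(x;f(x)),\qquad \gamma(P)=\inf_{\|x\|=1}\big(-\dot V_P(x)\big). \tag{5}
$$

**Definition 1.** The matrix $P$ is an *EQLF for the LCS* if $V_P(x)>0$ for all $x\ne0$ and $\gamma(P)>0$. It is a *CQLF* if, in addition, $P=\mathrm{diag}(P_{xx},0)$.

In the notation of [9], $\dot V_P(x)=\widehat Q(P)[v]$, where $v=(x,\lambda(x),\lambda'(x;f(x)))$ runs over a cone $\widehat{\mathcal C}$. Since $\|v\|$ is comparable to $\|x\|$, the condition $\gamma(P)>0$ says that $-\widehat Q(P)[v]\ge c\|v\|^2$ on $\widehat{\mathcal C}$ for some $c>0$.

The cone $\widehat{\mathcal C}$ need not be closed, so we are reading strict copositivity on $\widehat{\mathcal C}$ as strict copositivity on its closure. This agrees with [9], which defines copositivity over closed cones and starts its proof from this uniform bound. For a CQLF, $\dot V_P$ is continuous and the distinction disappears.

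## 3 Stability of DLCS

Let $F$ be a Q-matrix and an R$_0$-matrix. Trajectories of (1) then exist but need not be unique. One step and two consecutive steps are described by the closed cones

$$
\mathcal K=\{(x,\lambda)\mid\lambda\in\mathrm{SOL}(Dx,F)\},\qquad
\widehat{\mathcal K}=\{(x,\lambda,\widehat\lambda)\mid(x,\lambda)\in\mathcal K,\ (Ax+C\lambda,\widehat\lambda)\in\mathcal K\}.
$$

By the R$_0$ property, $\|x\|$ is positive on the compact set of unit vectors of $\mathcal K$. Hence $\|\lambda\|$ is at most a constant times $\|x\|$ on $\mathcal K$. In both cones, every nonzero point therefore has $x\ne0$, and the slice $\|x\|=1$ is compact. The slices are nonempty by the Q property. We may thus define the discrete margin

$$
\omega(P)=\min\big\{P[x,\lambda]-P[Ax+C\lambda,\widehat\lambda]\ \big|\ (x,\lambda,\widehat\lambda)\in\widehat{\mathcal K},\ \|x\|=1\big\}. \tag{6}
$$

**Definition 2.** The matrix $P$ is an *EQLF for the DLCS* if $P\succ_{\mathcal K}0$ and $\omega(P)>0$. It is a *CQLF* if, in addition, $P=\mathrm{diag}(P_{xx},0)$.

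These are the conditions of [9], where $\omega(P)>0$ is written $-\widehat M(P)\succ_{\widehat{\mathcal K}}0$. For $P=\mathrm{diag}(P_{xx},0)$, the condition $P\succ_{\mathcal K}0$ says that $P_{xx}$ is positive definite.

**Theorem 1** ([9]). *Let $F$ be a Q-matrix and an R$_0$-matrix, and let $P\succ_{\mathcal K}0$. The origin of (1) is stable if $\omega(P)\ge0$, and exponentially stable if $\omega(P)>0$.*

*Proof.* By compactness there are $a>0$ and $b>\omega(P)$ with $a\|x\|^2\le P[x,\lambda]\le b\|x\|^2$ on $\mathcal K$. Along any trajectory, $v_k=P[x_k,\lambda_{k+1}]$ satisfies

$$
v_{k+1}\le v_k-\omega(P)\|x_k\|^2\le(1-\omega(P)/b)\,v_k.
$$

Hence $\|x_k\|^2\le(b/a)(1-\omega(P)/b)^k\|x_0\|^2$, and $\|\lambda_{k+1}\|$ is at most a constant times $\|x_k\|$. ∎

## 4 An Example

The implicit Euler method is well known to damp a harmonic oscillator. Scheme (3) treats $\lambda$ implicitly for every $\theta$, so we route the oscillator through $\lambda$. Take

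$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\widetilde A=0,\qquad \widetilde C=\begin{pmatrix}J&-J\end{pmatrix},\qquad
\widetilde D=\begin{pmatrix}-I_2\\ I_2\end{pmatrix},\qquad \widetilde F=I_4.
$$

**Proposition 1.** *This LCS has no EQLF. For every $h>0$ and $\theta\in[0,1]$, its discretization has the CQLF $P=\mathrm{diag}(I_2,0)$, with $\omega(P)=h^2/(1+h^2)$.*

*Proof.* Here $\lambda(x)=(x^+,x^-)$ lists the positive and negative parts of $x$, so $f(x)=Jx$. The unit circle is a periodic orbit. For any matrix $P$, the integral of $\dot V_P$ around it vanishes, which gives $\gamma(P)\le0$.

The matrix $F=I_4+h\widetilde D\widetilde C$ is the identity plus a skew-symmetric matrix, so it is a P-matrix. Scheme (3) reads $x_k=(I-hJ)x_{k+1}$. Therefore $\|x_k\|^2=(1+h^2)\|x_{k+1}\|^2$, which gives the stated margin. ∎

The example also explains why we avoid expanding $\lambda$. The EQLF argument of [9] uses

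$$
\lambda(x_{k+1})=\lambda(x_k)+h\lambda'(x_k;f(x_k))+o(h)
$$

uniformly over bounded states. For the step from $x_k=(-h/2,\,1+h^2/2)$ to $x_{k+1}=(h/2,\,1)$, the first component of the remainder is $h/2$. The expansion is thus not uniform over steps that change mode. In Lemma 3 such steps need no separate treatment.

## 5 LCS and DLCS Stability

From now on $\widetilde F$ is a P-matrix and the DLCS is given by (4). We take $0<h\le\bar h$, with $\bar h$ sufficiently small. The number $\bar h$ and all constants in $O(\cdot)$ depend only on $\widetilde A,\widetilde C,\widetilde D,\widetilde F$. In particular, they do not depend on $\theta$. Since $F=\widetilde F+O(h)$, the matrix $F$ is a P-matrix, and §3 applies.

### 5.1 One Step of the Scheme

Put $G=(I+(1-\theta)h\widetilde A)^{-1}$ and

$$
g(y)=Gf(y),\qquad S(y)=y-hg(y),\qquad
L=\begin{pmatrix}I-hG\widetilde A&-hG\widetilde C\\0&I\end{pmatrix}.
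$$

Both $G$ and $L$ equal $I+O(h)$, and $Lz(y)=(S(y),\lambda(y))$. The first lemma says that $S$ is the scheme run backward.

**Lemma 2.** *We have $(x,\lambda)\in\mathcal K$ and $y=Ax+C\lambda$ if and only if $(x,\lambda)=Lz(y)$.*

*Proof.* By (4), the first two conditions say that $(x_k,\lambda_{k+1},x_{k+1})=(x,\lambda,y)$ solves (3). Condition (3b) says $\lambda=\lambda(y)$. Given this, (3a) rearranges to $(I+(1-\theta)h\widetilde A)(y-x)=hf(y)$, which says $x=S(y)$. ∎

The second lemma compares the decrease over a step with the continuous-time margin.

**Lemma 3.** *For $\|P\|\le2$,*

$$
\min_{\|y\|=1}\big(V_P(S(y))-V_P(y)\big)=h\gamma(P)+O(h^2).
$$

*Proof.* Write $V=V_P$ and $\gamma=\gamma(P)$, and let $\delta$ be the minimum on the left. Both $V$ and $\dot V$ are positively homogeneous of degree two. On the ball of radius $2$, the function $V$ has Lipschitz constant $O(1)$. Hence $\gamma=O(1)$, and $d\mapsto V'(u;d)$ has Lipschitz constant $O(1)$ for $\|u\|<2$. Since $f$ is Lipschitz and $G=I+O(h)$, we also have

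$$
g(y)=f(u)+O(h)\qquad\text{if }\|y\|\le2\text{ and }u=y+O(h). \tag{7}
$$

*Lower bound.* Let $\|y\|=1$. The points $u_t=S(y)+tg(y)$, $0\le t\le h$, join $S(y)$ to $y$, and $u_t=y+O(h)$. Along this segment $V$ is continuous and piecewise quadratic. Using (7),

$$
V(y)-V(S(y))=\int_0^hV'(u_t;g(y))\,dt=\int_0^h\dot V(u_t)\,dt+O(h^2).
$$

Now $\dot V(u_t)\le-\gamma\|u_t\|^2=-\gamma+O(h)$. Therefore $\delta\ge h\gamma-O(h^2)$.

*Upper bound.* We move a given point by $O(h)$ so that a whole step fits inside one mode. Let $r$ bound $\|g\|$ on the ball of radius $2$, for all small $h$ and all $\theta$. Each mode $X$ is a cone with nonempty interior, so it contains a closed ball of radius $r$. Fix the center $e_X$ of such a ball. There are finitely many modes, so $e_X=O(1)$.

Let $\|x\|=1$. Choose a mode $X$ containing $x+tf(x)$ for all small $t\ge0$, and let $q$ be the quadratic form equal to $V$ on $X$. Its coefficients are $O(1)$, and $\dot V(x)=\nabla q(x)^Tf(x)$. Since $X$ is a convex cone, it contains both

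$$
y=x+he_X\qquad\text{and}\qquad S(y)=x+h(e_X-g(y)).
$$

By homogeneity and (7),

$$
\delta\|y\|^2\le q(S(y))-q(y)=-h\nabla q(x)^Tg(y)+O(h^2)=-h\dot V(x)+O(h^2).
$$

Divide by $\|y\|^2=1+O(h)$ and take the infimum over $x$. This gives $\delta\le h\gamma+O(h^2)$. ∎

### 5.2 CQLF and EQLF Equivalence

**Theorem 2.** *Let $\widetilde F$ be a P-matrix. There are $\bar h,K>0$, depending only on the LCS, such that*

$$
|\omega(P)-h\gamma(P)|\le Kh^2\|P\| \tag{8}
$$

*for all symmetric $P$, all $h\in(0,\bar h]$ and all $\theta\in[0,1]$. Moreover:*

*(i) If $P$ is an EQLF (CQLF) for the LCS, then for all sufficiently small $h$ and all $\theta$, the same $P$ is an EQLF (CQLF) for the DLCS, and $\omega(P)\ge h\gamma(P)/2>Kh^2\|P\|$.*

*(ii) If, for one $h\in(0,\bar h]$ and one $\theta$, the DLCS has an EQLF (CQLF) $P$ with $\omega(P)>Kh^2\|P\|$, then the LCS has an EQLF (CQLF).*

*Thus, for all sufficiently small $h$ and all $\theta$, the LCS has an EQLF (CQLF) if and only if the DLCS has one with $\omega(P)>Kh^2\|P\|$.*

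*Proof.* By scaling we may assume $\|P\|=1$. Put $R=L^TPL=P+O(h)$, so that $\|R\|\le2$ and $V_R(y)=P[Lz(y)]$. Both $V_P$ and $\dot V_P$ are linear in $P$, with bounded coefficients on the unit sphere by (5). Hence

$$
V_R=V_P+O(h)\ \text{ on the unit sphere},\qquad \gamma(R)=\gamma(P)+O(h). \tag{9}
$$

By Lemma 2, $\mathcal K=\{Lz(y)\mid y\in\mathbb R^{n_x}\}$. Since $L$ is invertible,

$$
P\succ_{\mathcal K}0\iff V_R(y)>0\ \text{ for all }y\ne0. \tag{10}
$$

Applying Lemma 2 twice shows that $\widehat{\mathcal K}$ consists of the points $(S(S(y)),\lambda(S(y)),\lambda(y))$. Therefore (6) becomes

$$
\omega(P)=\min_{\|y\|=1}\frac{V_R(S(y))-V_R(y)}{\|S(S(y))\|^2}.
$$

The numerator is $O(h)$ and the denominator is $1+O(h)$, so dropping the denominator changes the quotient by $O(h^2)$. Lemma 3 then gives $\omega(P)=h\gamma(R)+O(h^2)$. In view of (9), we can choose $K$ such that

$$
|\omega(P)-h\gamma(R)|\le Kh^2\qquad\text{and}\qquad|\omega(P)-h\gamma(P)|\le Kh^2. \tag{11}
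$$

This proves (8).

For (i), $V_P$ has a positive minimum on the unit sphere. By (9) and (10), $P\succ_{\mathcal K}0$ for small $h$. By (11), $\omega(P)\ge h\gamma(P)/2>Kh^2$ once $h<\gamma(P)/(2K)$. The matrix $P$ is unchanged, so a CQLF remains a CQLF.

For (ii), (11) gives $\gamma(R)>0$ and $\gamma(P)>0$. Together with (10), this shows that $R$ is an EQLF for the LCS. If $P$ is a CQLF for the DLCS, then $P_{xx}$ is positive definite, and $P$ itself is a CQLF for the LCS. ∎

Neither qualification in the theorem can be removed.

The threshold in (ii) cannot be replaced by zero, or by any quantity that is $o(h^2)$, because of Proposition 1. For a fixed matrix, however, only a borderline case is lost. Suppose $P$ is an EQLF for the DLCS at arbitrarily small steps. Then (8) gives $\gamma(P)\ge0$. Unless $\gamma(P)=0$, the hypothesis of (ii) holds automatically once the step is small enough.

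The step in (i) must be small relative to the margin, as it is also taken to be in the proofs of [9]. For $\widetilde A=J-\varepsilon I_2$ with $\varepsilon>0$ and $\widetilde C=0$, the function $\|x\|^2$ is a CQLF for the LCS. Yet the scheme with $\theta=0$ multiplies $\|x\|^2$ by $(1-h\varepsilon)^2+h^2$, which exceeds $1$ for $h\ge2\varepsilon$.

## 6 Conclusions & Future Work

The Lyapunov conditions of an LCS and of its discretization are linked by estimate (8). It yields both directions of the equivalence for both classes of functions, and it identifies the order of margin that the converse needs. Two questions remain.

- A sharp computable value of $K$ would let one run of the cutting plane algorithm of [9] on a DLCS certify the underlying LCS in practice.
- The proof uses that $\lambda(x)$ is single-valued and Lipschitz. We do not know what replaces (8) when $\widetilde F$ is only a Q-matrix and an R$_0$-matrix.
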